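\documentclass{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\ourparagraph}[1]{{\smallskip\noindent{\bf #1.}}}
\newcommand{\lr}[2]{\llbracket #1; #2 \rrbracket}
\newcommand{\pY}{\pi_Y}
\newcommand{\pZ}{\pi_Z}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\V}{V}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{recall}{Recall}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
{\Large\bf Limits of Scalable Information-Flow Analysis for\\[2pt]
Three-Party Affine Computations under Non-Uniform Priors}\\
\bigskip
{\small Claude. Autonomous unpublished manuscript}
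\end{center}

\begin{abstract}
The output of a secure computation reveals something about its inputs. For three-party affine computations, Ah-Fat and Huth determined the remaining min-entropy of a targeted input when the priors are uniform on intervals. For other priors they gave bounds that use only the min-entropy of each prior, and that can be $\frac12\log n$ bits apart for inputs in $\{0,\dots,n\}$. We prove unconditional limits on how far these bounds can be improved. Our results are asymptotic in $n$ and concern worst-case independent priors and fixed non-zero coefficients.
First, for every fixed $\eps>0$, an analysis that sees one prior only through a randomised summary of $n^{1-\eps}$ bits has error $\Omega(\log n)$, the same order as the known bounds.
Second, if the holders of the two priors exchange $n^{o(1)}$ bits, in any number of rounds, they can at best halve the error of the known bounds. For $17/24$ of the pairs of normalised prior entropies, measured by area, they cannot improve its leading term at all.
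Third, interaction helps when the budget is larger: three messages with $n^{2/3}(\log n)^{\cO(1)}$ bits achieve any constant accuracy, for which a single message needs $n^{1-o(1)}$ bits.
The first and third results also hold for estimating $\log|A+B|$ for two sets $A,B\subseteq\{0,\dots,n\}$.
\end{abstract}

\section{Introduction}

Secure Multi-party Computation (SMC) lets mutually distrustful parties evaluate a function while disclosing nothing beyond its value \cite{yao,bgw}. That value may itself be revealing. Before taking part, a party may therefore want to know how well an attacker could guess her input from the output. Quantitative Information Flow answers this question with the conditional min-entropy \cite{smith,post}, but a direct evaluation of this quantity has to go through the input space.

Ah-Fat and Huth \cite{source} removed this obstacle for three-party affine computations. Once the attacker's input is fixed, the output is $O=\alpha+\beta Y+\gamma Z$, where $Y$ belongs to the target and $Z$ to a spectator. They found a closed form for $\HH(Y\mid O)$ when $Y$ and $Z$ are uniform on intervals. For arbitrary independent priors and non-zero $\beta$ and $\gamma$, they proved that:
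\begin{equation}\label{eq:known}
\max\big(0,\ \HH(Y)+\HH(Z)-\log N\big)\ \le\ \HH(Y\mid O)\ \le\ \min\big(\HH(Y),\HH(Z)\big)
\end{equation}
where $N$ is the number of outputs that the two input intervals can produce. These bounds scale because each prior enters through a single number. They are also loose. For $O=Y+Z$ and inputs between $0$ and $n$, they can be about $\frac12\log n$ bits apart.

One would expect to do much better by recording more about each prior, such as other entropies, a histogram, some Fourier coefficients or a random sketch. In this paper, we show how little can be gained in this way. To cover all such methods at once, we give the two priors to two analysts of unlimited computing power and count only the bits that pass between them. We prove the following for $O=Y+Z$. The results carry over to any fixed non-zero coefficients, with $n$ changed by a constant factor.

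\begin{enumerate}
\item \emph{A summary of $n^{1-\eps}$ bits improves on the error of (\ref{eq:known}) by at most a constant factor.} For each fixed $\eps>0$, such a summary of one prior leaves a worst-case error of $\Omega(\log n)$ bits. This holds even if the other prior is known in full, and even if both priors are uniform on their supports (Theorem~\ref{thm:summary}).

\item \emph{A dialogue of $n^{o(1)}$ bits gains at most a factor of two, and for most entropies nothing.} Fix $a,b\in(0,1)$ and suppose that $\HH(Y)=a\log n$ and $\HH(Z)=b\log n$. To leading order, the worst-case error of any such dialogue is at least half that of the midpoint of (\ref{eq:known}). On an explicit set of pairs $(a,b)$ of area $17/24$, the dialogue cannot even tell whether the entropy is near the lower bound or near the upper bound (Theorem~\ref{thm:dialogue} and Corollary~\ref{cor:region}).

\item \emph{Three messages are polynomially cheaper than one.} Any constant accuracy can be reached with three messages and $\cO(n^{2/3}\log^4 n)$ bits (Theorem~\ref{thm:protocol}). One message needs $n^{1-o(1)}$ bits, and any number of messages need $\Omega(n^{1/9})$ bits (Proposition~\ref{prop:ninth}).
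\end{enumerate}

The lower bounds use no complexity assumption. They are asymptotic, and they concern arbitrary priors. They do not preclude efficient analyses for families of priors with short descriptions.

\ourparagraph{Outline of Paper}
Section~\ref{sec:method} explains the ideas informally, and Section~\ref{sec:related} relates them to earlier work. Section~\ref{sec:model} sets up the model. The lower bounds for summaries and for dialogues are proved in Sections~\ref{sec:summary} and~\ref{sec:dialogue}, and the protocol is given in Section~\ref{sec:protocol}. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} lists what remains open.

\ourparagraph{Notations}
We write $\lr{i}{j}=\{i,\dots,j\}$ and $A\pm B=\{y\pm z\mid y\in A,\ z\in B\}$. The indicator function of $A$ is $\one_A$. A \emph{weight} is a non-negative function $u$ with finite support, with total $\|u\|_1$ and maximum $\|u\|_\infty$. A $p$-\emph{sample} of a set keeps each element independently with probability $p$. Logarithms are in base $2$, and $\HH$ always denotes min-entropy.

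\section{Methodology}\label{sec:method}

This section gives the intuition only, and the proofs do not depend on it. If $Y$ and $Z$ are uniform on sets $A$ and $B$, then $\HH(Y\mid Y+Z)=\log(|A||B|/|A+B|)$. Our question is thus a weighted form of the following one: how much must we know about $A$ in order to estimate $|A+B|$?

To show that a summary must be long, we store many bits in one prior and use the other prior to read any one of them. The difficulty is that the entropy aggregates all outputs. A tiny part of the first prior must account for almost the whole aggregate, and the second prior must be able to choose that part.

\begin{example}
Give $y\in\lr{0}{m-1}$ the weight $2^{-\tau y^2}$ and $z\in\lr{0}{\ell-1}$ the weight $2^{-2\tau wz}$, where $\tau>0$ and $w\in\lr{0}{m-1}$. Among the pairs with $y+z=o$, the product of the weights is proportional to $2^{-\tau(y-w)^2}$. The attacker's best guess is therefore $w$ whenever $o-w\in\lr{0}{\ell-1}$. If $\ell$ is much larger than $m$, this covers most outputs. The slope of the second prior selects a point of the first.
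\end{example}

We turn this into a lower bound through three observations.
\begin{enumerate}
\item If we repeat the example on $d$ digits, the best guess almost always agrees with a chosen word $w$ in most digits.
\item If we delete all words close to $w$ from the first prior, the attacker loses a small factor in each of linearly many digits. These losses add up to $\Omega(\log n)$ bits.
\item When $w$ ranges over an error-correcting code, the deletions do not interfere. Over a large alphabet, the code has $n^{1-\eps}$ words, and each stores one bit.
\end{enumerate}

A dialogue defeats this construction, since the word $w$ can simply be announced. Against dialogues, both priors must hold many bits.

\begin{example}
Let $A_1=B_2=\{0,1,\dots,9\}$ and $A_2=B_1=\{0,10,\dots,90\}$. The uniform priors on these sets all have entropy $\log 10\approx3.32$. For the pair $(A_i,B_i)$, the digits do not overlap and the sum discloses $Y$. For $(A_i,B_j)$ with $i\ne j$, there are only $19$ sums, and $\log(100/19)\approx2.40$ bits remain.
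\end{example}

With more digits, we obtain polynomially many pairs that behave in this way. Each prior is built on a union of such sets, and the leakage is large exactly when the two unions share an index. Detecting a shared index is the set disjointness problem.

Our protocol rests on a different observation. Suppose that the holder of $B$ receives $s$ elements of $A$ and replies with $s$ outputs that none of them can produce. This reply certifies that up to $s^2$ differences lie outside $B$. We show that only about $n^2/s^2$ candidate decompositions of a random output survive. The two costs balance at $s=n^{2/3}$.

\section{Related Works}\label{sec:related}

We review the closest results and the sources of the ideas that we use.

\subsection{Information Flow in Secure Computation}

The model of attackers, targets and spectators is due to Ah-Fat and Huth \cite{post,tradeoff}. The bounds (\ref{eq:known}) are Theorem~4 and Corollary~4 of \cite{source}, together with the standard bounds $0\le\HH(Y\mid O)\le\HH(Y)$. Later work treats auctions under uniform priors \cite{auctions} and averages under specific families of priors \cite{bbz}. We are not aware of an earlier study of how much must be known about general priors in order to estimate this leakage.

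\subsection{Estimating Entropies and Sumsets}

The number of samples needed to estimate the min-entropy of one distribution is studied in \cite{adibi,wang}. The hard instances there hide a heavy point. De, Nadimpalli and Servedio \cite{dns} observe that a hidden sparse set likewise makes $|A+A|$ hard to estimate from membership queries in $\mathbb F_2^d$, and they solve a relaxed problem instead. These arguments do not apply to our analysts, each of whom sees a whole prior.

Closer to our model, Woodruff and Zhang \cite{wz} study the communication needed to estimate the support size of a matrix product. Chierichetti et al.\ \cite{profiles} prove lower bounds for sketching neighbourhood sizes in general graphs. A sumset is a neighbourhood in a translation-invariant graph, so our hard instances must have additive structure that theirs need not have.

\subsection{Additive Combinatorics and Communication Complexity}

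Max-convolution is a known weighted analogue of the sumset; see \cite{mrsz}. Section~\ref{sec:summary} uses digits without carries and a strictly convex function, as in Behrend's construction \cite{behrend}. Selecting a point by a slope is the idea of the Legendre transform.

The pairs of sets on complementary coordinates in Section~\ref{sec:dialogue} come from Cohn, Kleinberg, Szegedy and Umans \cite[Proposition~4.5]{cksu}, who used them for matrix multiplication. We restrict them to a code, so that all the mismatched sums together are much fewer than the sums of one matched pair.

The protocol of Section~\ref{sec:protocol} confines a set by means of a short fingerprint, in the spirit of the container method \cite{kw} and of the disjointness protocol for product distributions \cite{bfs}. Its analysis adds an element to a random sample, in the manner of Clarkson and Shor \cite{cs}.

\section{Information Flow Analysis with Limited Access to the Priors}\label{sec:model}

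Let $n\ge2$. The inputs $Y$ and $Z$ are independent, with priors $\pY$ and $\pZ$ on $\lr0n$. The attacker's own input is fixed, so that $O=\alpha+\beta Y+\gamma Z$ for integers $\alpha$, $\beta\ne0$ and $\gamma\ne0$. As usual, $\HH(Y)=-\log\|\pY\|_\infty$ and $\HH(Y\mid O)=-\log\V(Y\mid O)$, where:
\[
\V(Y\mid O)=\sum_o\max_y\Pr[Y=y,\ O=o].
\]

\begin{definition}
In a \emph{protocol}, Alice knows $\pY$ and Bob knows $\pZ$. They share random bits and exchange messages, and then Bob announces a number. The \emph{cost} is the largest number of bits exchanged. The protocol has \emph{error} $\Delta$ on a class of pairs of priors if, for each pair in the class, Bob's number is within $\Delta$ of $\HH(Y\mid O)$ with probability at least $2/3$. If no class is named, we mean all pairs. A \emph{summary} is a protocol with a single message, sent by Alice.
\end{definition}

Alice and Bob need not be real parties. For instance, an algorithm that consults $\pY$ through $t$ questions, with questions and answers of $\cO(\log n)$ bits each, gives a protocol of cost $\cO(t\log n)$. We first dispose of the coefficients.

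\begin{lemma}\label{lem:coeff}
Let $K=\max(|\beta|,|\gamma|)$. An instance for $Y+Z$ on $\lr0n$ can be turned into an instance for $\alpha+\beta Y+\gamma Z$ on $\lr0{Kn}$, without communication and without changing $\HH(Y)$, $\HH(Z)$ or $\HH(Y\mid O)$. The same holds with the two functions exchanged.
\end{lemma}

\begin{proof}
Reflecting an input in its interval changes the sign of its coefficient and shifts the output. We may thus take $\beta,\gamma>0$. In the first direction, replace $(Y,Z)$ by $(\gamma Y,\beta Z)$, which gives the output $\alpha+\beta\gamma(Y+Z)$. In the second, replace $(Y,Z)$ by $(\beta Y,\gamma Z)$. In both cases the inputs and the output are relabelled injectively.
\end{proof}

\begin{assumption}
From now on, $O=Y+Z$ and $N=2n+1$.
\end{assumption}

For weights $u$ and $v$, we define their max-convolution and its total by:
\[
(u\star v)(o)=\max_{y+z=o}u(y)v(z),\qquad M(u,v)=\sum_o(u\star v)(o).
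\]
Thus $\V(Y\mid O)=M(\pY,\pZ)$. We call a prior \emph{flat} if it is uniform on its support. Since $M(\one_A,\one_B)=|A+B|$, flat priors on $A$ and $B$ satisfy:
\begin{equation}\label{eq:flat}
\HH(Y\mid O)=\log|A|+\log|B|-\log|A+B|.
\end{equation}

\begin{lemma}\label{lem:M}
The function $M$ is symmetric. It is non-decreasing, positively homogeneous and subadditive in each argument. For weights on $\lr0n$, we have:
\[
\|u\|_1\|v\|_\infty\le M(u,v)\le N\|u\|_\infty\|v\|_\infty.
\]
\end{lemma}

\begin{proof}
The first four properties hold for each term $(u\star v)(o)$. For the lower bound, use in each term a fixed $z$ that maximises $v$. For the upper bound, note that at most $N$ terms are non-zero.
\end{proof}

These inequalities are the content of (\ref{eq:known}). The distance between the two ends of (\ref{eq:known}) is the least of $\HH(Y)$, $\HH(Z)$, $\log N-\HH(Y)$ and $\log N-\HH(Z)$, which is at most $\frac12\log N$. Alice can send $\lfloor\HH(Y)\rfloor$, and Bob can announce the resulting midpoint. This is our baseline:
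\begin{equation}\label{eq:baseline}
\text{there is a summary of cost }\cO(\log\log n)\text{ and error }\tfrac14\log n+\cO(1).
\end{equation}

We will use two classical lower bounds. Both allow shared randomness and require success probability $2/3$.

\begin{recall}[Index \cite{knr}]\label{rec:index}
If Alice holds $I\subseteq\lr1r$ and Bob holds $w\in\lr1r$, a single message that lets Bob decide whether $w\in I$ needs $\Omega(r)$ bits.
\end{recall}

\begin{recall}[Disjointness \cite{ks,razborov}]\label{rec:disj}
If Alice holds $I\subseteq\lr1r$ and Bob holds $J\subseteq\lr1r$, deciding whether $I\cap J=\emptyset$ needs $\Omega(r)$ bits, in any number of rounds.
\end{recall}

\section{Privacy bounds from a summary}\label{sec:summary}

\subsection{Selecting a small part of a prior}

\begin{assumption}
In this subsection, $k\ge10$ is an integer and $\log n\ge k^{3k}$.
\end{assumption}

We set:
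\[
m=k^k,\quad \ell=4km,\quad q=k^{k+2},\quad d=\Big\lfloor\frac{\log n}{\log q}\Big\rfloor,\quad \tau=\frac1{3m\ell},\quad g=\frac{\tau d}{k},\quad \Delta=\frac{\log n}{k^{3k}}.
\]
Note that $\Delta\ge1$ and $\log q\le k^2$. Hence $d\ge(\log n)/(2k^2)$, and:
\begin{equation}\label{eq:numerics}
g=\frac{d}{12k^{2k+2}}\ge\frac{\log n}{k^{2k+6}}\ge k^4\Delta,
\qquad
\log\log n=3k\log k+\log\Delta\le4k^2\Delta.
\end{equation}

We identify a vector $y\in\lr0{q-1}^d$ with the integer $\sum_t y_tq^{t-1}\in\lr0n$. As $m+\ell\le q$, adding $y\in\lr0{m-1}^d$ to $z\in\lr0{\ell-1}^d$ produces no carry. We can therefore work with vectors. For $w\in\lr0{m-1}^d$, we define the weights:
\[
u(y)=2^{-\tau\|y\|_2^2}\ \text{ on }\lr0{m-1}^d,
\qquad
v_w(z)=2^{-2\tau\langle w,z\rangle}\ \text{ on }\lr0{\ell-1}^d,
\]
which are zero elsewhere, and we put $M_w=M(u,v_w)$.

The outputs are the vectors $o\in\lr0{m+\ell-2}^d$. We say that $y$ is \emph{feasible} for $o$ if $u(y)v_w(o-y)>0$. Completing the square shows that, for feasible $y$:
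\begin{equation}\label{eq:square}
u(y)\,v_w(o-y)=2^{\tau\|w\|_2^2-2\tau\langle w,o\rangle}\cdot2^{-\tau\|y-w\|_2^2}.
\end{equation}
Given $w$, a coordinate $t$ of $o$ is \emph{blocked} if $o_t-w_t\notin\lr0{\ell-1}$. An output is \emph{typical} if it has at most $d/k$ blocked coordinates.

\begin{lemma}\label{lem:typical}
The outputs that are not typical contribute at most $2^{-g}M_w$ to $M_w$.
\end{lemma}

\begin{proof}
Both weights are products over the coordinates, so $(u\star v_w)(o)=\prod_tf_t(o_t)$, where $f_t$ is the corresponding one-dimensional max-convolution. Since $\tau(m^2+2m\ell)\le1$, each $f_t$ takes values in $[\frac12,1]$ on $\lr0{m+\ell-2}$.

Draw $o$ with probability $(u\star v_w)(o)/M_w$. Its coordinates are independent. Each has $m-1$ blocked values and $\ell$ others, so it is blocked with probability at most $m/(\ell/2)=1/(2k)$. The number $X$ of blocked coordinates thus satisfies $\mathbb E[2^X]\le e^{d/(2k)}$. By Markov's inequality:
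\[
\Pr[X>d/k]\le(\sqrt e/2)^{d/k}\le2^{-d/(4k)}\le2^{-g}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:code}
There is a set $\cC\subseteq\lr0{m-1}^d$ of at least $n^{1-7/k}$ words whose pairwise Hamming distances exceed $3d/k$.
\end{lemma}

\begin{proof}
We use the Gilbert--Varshamov argument. Take a maximal set with these distances. The Hamming balls of radius $3d/k$ around its words cover $\lr0{m-1}^d$, and each has at most $2^dm^{3d/k}\le k^{4d}$ elements. Since $q^d\ge n/q$ and $q\le n^{1/k}$, we get:
\[
|\cC|\ge k^{(k-4)d}\ge(q^d)^{1-6/k}\ge n^{1-7/k}.\qedhere
\]
\end{proof}

For $I\subseteq\cC$, let $u_I$ agree with $u$ on the vectors within Hamming distance $d/k$ of some word of $I$, and let it be zero elsewhere.

\begin{lemma}\label{lem:read}
Let $I\subseteq\cC$ and $w\in\cC$.
\begin{enumerate}
\item If $w\in I$, then $M(u_I,v_w)\ge\frac12M_w$.
\item If $w\notin I$, then $M(u_I,v_w)\le2^{1-g}M_w$.
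\end{enumerate}
\end{lemma}

\begin{proof}
Let $o$ be typical and let $y$ be feasible for $o$. Define $y^*$ by $y^*_t=y_t$ if $t$ is blocked, and $y^*_t=w_t$ otherwise. Then $y^*$ is feasible and lies within distance $d/k$ of $w$. If $y$ and $y^*$ differ in $j$ coordinates, then $\|y-w\|_2^2\ge\|y^*-w\|_2^2+j$. Equation (\ref{eq:square}) gives:
\begin{equation}\label{eq:improve}
u(y)v_w(o-y)\le2^{-\tau j}\,u(y^*)v_w(o-y^*).
\end{equation}

If $w\in I$, then $u_I(y^*)=u(y^*)$. Choosing an optimal $y$ in (\ref{eq:improve}) shows that $(u_I\star v_w)(o)=(u\star v_w)(o)$. By Lemma~\ref{lem:typical}, the sum over the typical outputs is at least $(1-2^{-g})M_w\ge\frac12M_w$.

If $w\notin I$, every $y$ in the support of $u_I$ is at distance more than $2d/k$ from $w$, so that $j>d/k$. Then (\ref{eq:improve}) gives $(u_I\star v_w)(o)\le2^{-g}(u\star v_w)(o)$ for typical $o$. As $u_I\le u$, the other outputs contribute at most $2^{-g}M_w$.
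\end{proof}

\subsection{Measuring the size of a summary}

\begin{theorem}\label{thm:summary}
Let $k\ge10$ be an integer and let $\log n\ge k^{3k}$. Every summary with error $k^{-3k}\log n$ on pairs of flat priors has cost $\Omega(n^{1-8/k})$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Take such a summary, of cost $s\ge1$ and error $\Delta$. We use it to solve the index problem in which Alice holds $I\subseteq\cC$ and Bob holds $w\in\cC$. We may assume that $I\ne\emptyset$, since Alice can report the contrary with one bit.

The non-zero values of $u_I$ and $v_w$ lie in $[2^{-d},1]$. For $i,j\in\lr0d$, let:
\[
A_i=\{y\mid2^{-i-1}<u_I(y)\le2^{-i}\},\qquad B_j=\{z\mid2^{-j-1}<v_w(z)\le2^{-j}\},
\]
and put $\Lambda=\max_{i,j}2^{-i-j}|A_i+B_j|$. Monotonicity and subadditivity give:
\[
\Lambda/4\le M(u_I,v_w)\le(d+1)^2\Lambda.
\]
Since $d+1\le\log n$, Lemma~\ref{lem:read} and (\ref{eq:numerics}) imply:
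\begin{align*}
w\in I&\implies\log\Lambda\ge\log M_w-1-8k^2\Delta,\\
w\notin I&\implies\log\Lambda\le\log M_w+3-k^4\Delta.
\end{align*}
Bob knows $M_w$, and the two thresholds are more than $2\Delta$ apart. It is thus enough for him to learn $\log\Lambda$ within $\Delta$.

For each non-empty $A_i$, Alice sends $|A_i|$ and $\cO(\log d)$ independent summaries of the flat prior on $A_i$. For each non-empty $B_j$, Bob evaluates these summaries against the flat prior on $B_j$ and takes the median. By Hoeffding's inequality and a union bound, all these medians are within $\Delta$ of the true entropies with probability at least $2/3$. Equation (\ref{eq:flat}) then gives each $\log|A_i+B_j|$, and hence $\log\Lambda$, within $\Delta$.

Alice has sent $\cO(s\log^2n)$ bits. By Recall~\ref{rec:index} and Lemma~\ref{lem:code}, we have $s\log^2n=\Omega(n^{1-7/k})$. Finally, (\ref{eq:numerics}) gives $2\log\log n\le8k^2\Delta\le(\log n)/k$, that is, $\log^2n\le n^{1/k}$.
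\end{proof}

\begin{corollary}\label{cor:summary}
As $n\to\infty$:
\begin{enumerate}
\item For each fixed $\eps\in(0,1)$, the best error of a summary of cost $n^{1-\eps}$ is $\Theta(\log n)$.
\item A summary with error $o(\log n)$ has cost at least $n^{1-o(1)}$.
\item Suppose that a randomised sketch of a set $A\subseteq\lr0n$ gives, for each $B\subseteq\lr0n$, the value $|A+B|$ within a factor $n^{o(1)}$ with probability at least $2/3$. Then it needs at least $n^{1-o(1)}$ bits.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, combine (\ref{eq:baseline}) with Theorem~\ref{thm:summary} for some $k\ge10$ with $k>8/\eps$. For the second, apply the theorem with each fixed $k$. The third follows from the same argument and (\ref{eq:flat}), after appending $|A|$ to the sketch.
\end{proof}

The exponent in the last claim is optimal, since $A$ can be written down with $n+1$ bits. The next proposition shows that the constant in the first claim must tend to zero with $\eps$.

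\begin{proposition}\label{prop:heavy}
For $1\le s\le N$, there is a deterministic summary of cost $\cO(s\log n)$ and error $\frac12\log(2+N/s)$.
\end{proposition}

\begin{proof}
Alice sends the points of probability at least $1/s$, with their probabilities rounded down to powers of two. This describes a weight $u$ with $u\le\pY\le2u+\frac1s\one_{\lr0n}$. Bob computes $W=\max(M(u,\pZ),\|\pZ\|_\infty)$. Lemma~\ref{lem:M} gives $W\le\V(Y\mid O)\le(2+N/s)W$, and he announces the midpoint of the resulting interval for $\HH(Y\mid O)$.
\end{proof}

\section{Privacy bounds from a short dialogue}\label{sec:dialogue}

\subsection{Sets with complementary digits}

We now allow any number of rounds, and we choose the base $q$ and the number of digits $d$ afresh. For $S\subseteq\lr1d$, let $\overline S$ be its complement and let:
\[
P(S)=\Big\{\sum_{t\in S}y_tq^{t-1}\ \Big|\ y_t\in\lr0{q-1}\Big\}.
\]
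Given sets $S_1,\dots,S_r$ and $I,J\subseteq\lr1r$, we define:
\[
A_I=\bigcup_{i\in I}P(S_i),\qquad B_J=\bigcup_{j\in J}P(\overline{S_j}).
\]
Since $P(S)+P(\overline S)=\lr0{q^d-1}$, we have:
\begin{equation}\label{eq:meet}
I\cap J\ne\emptyset\implies|A_I+B_J|\ge q^d.
\end{equation}

\begin{lemma}\label{lem:digits}
Fix $\rho\in(0,1)$ and $\eta=1/h$, where $h$ is a positive integer. For all large $n$, there are $r\ge n^{\eta^3/2}$ and sets $A_I,B_J\subseteq\lr0{n-1}$, indexed by $I,J\subseteq\lr1r$, such that:
\begin{enumerate}
\item $|A_I|\le n^{\rho+2\eta}$ and $|B_J|\le n^{1-\rho+2\eta}$;
\item if $I\cap J\ne\emptyset$, then $|A_I+B_J|\ge n^{1-\eta}$;
\item if $I\cap J=\emptyset$, then $|A_I+B_J|\le n^{1-\rho(1-\rho)+4\eta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=2^h$, $d=\lfloor\eta\log n\rfloor$ and $r=\lfloor2^{\eta^2d}\rfloor$. For large $n$, we have $n^{1-\eta}\le q^d\le n$ and $n^{\eta^3/2}\le r\le2^d\le n^\eta$. Let $S_1,\dots,S_r$ be independent $\rho$-samples of $\lr1d$. Consider the $r^2$ conditions:
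\[
\big||S_i|-\rho d\big|\le\eta d,\qquad|S_j\setminus S_i|\ge(\rho(1-\rho)-\eta)d\quad(i\ne j).
\]
By Hoeffding's inequality, each fails with probability at most $2e^{-2\eta^2d}$. Since $2r^2e^{-2\eta^2d}\to0$, we can fix sets that satisfy them all.

The first claim follows from $|P(S)|=q^{|S|}$ and $r\le n^\eta$. The second is (\ref{eq:meet}). For the third, let $i\ne j$. An element of $P(S_i)+P(\overline{S_j})$ has the form $\sum_tc_tq^{t-1}$, where $0\le c_t<2q$ and $c_t=0$ for $t\in S_j\setminus S_i$. The number of such elements is at most:
\[
2^dq^{d-|S_j\setminus S_i|}\le n^{1-\rho(1-\rho)+2\eta}.
\]
If $I\cap J=\emptyset$, then $A_I+B_J$ is a union of at most $r^2\le n^{2\eta}$ sets of this kind.
\end{proof}

\subsection{Prescribing the prior entropies}

For $a,b\in(0,1)$, let $\rho$ be the median of the three numbers $a$, $1-b$ and $\frac12$. We define:
\[
L=\max(0,a+b-1),\qquad U=\min(a,b),\qquad U^*=\min\big(U,\ L+\rho(1-\rho)\big).
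\]
A pair of priors has \emph{type} $(a,b)$ if $\HH(Y)=a\log n$ and $\HH(Z)=b\log n$. For such a pair, the two ends of (\ref{eq:known}) are $L\log n+\cO(1)$ and $U\log n$. Their midpoint is therefore guaranteed an error of $\frac12(U-L)\log n+\cO(1)$.

\begin{theorem}\label{thm:dialogue}
Fix $a,b\in(0,1)$ and $0<\eps<U^*-L$. There is $\delta>0$, depending only on $\eps$, such that the following holds for all large $n$. Given priors of type $(a,b)$, Alice and Bob need $\Omega(n^\delta)$ bits, in any number of rounds, to distinguish with probability $2/3$ between:
\[
\HH(Y\mid O)\le(L+\eps)\log n\qquad\text{and}\qquad\HH(Y\mid O)\ge U^*\log n-4.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:digits} with $\eta=1/\lceil7/\eps\rceil$, and let $\delta=\eta^3/2$. Put:
\[
\lambda=n^{-\max(a,\rho)-3\eta},\qquad\mu=n^{-\max(b,1-\rho)-3\eta}.
\]
If $a+b\le1$ then $a\le\rho\le1-b$, and otherwise $1-b\le\rho\le a$. In both cases $\max(a,\rho)+\max(b,1-\rho)=1+L$, so that $\lambda\mu=n^{-1-L-6\eta}$.

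Given an instance $(I,J)$ of disjointness, Alice and Bob form the priors:
\[
\pY=\lambda\one_{A_I}+n^{-a}\one_{\{n\}}+\varphi\one_{\lr0{n-1}},
\qquad
\pZ=\mu\one_{B_J}+n^{-b}\one_{\{n\}}+\psi\one_{\lr0{n-1}},
\]
where $\varphi$ and $\psi$ make the totals equal to $1$. As $\lambda|A_I|$ and $\mu|B_J|$ are at most $n^{-\eta}$, we have $\varphi,\psi\in[0,1/n]$ for large $n$. For large $n$ we also have $\lambda+1/n\le n^{-a}$ and $\mu+1/n\le n^{-b}$. Both priors thus attain their maximum at the point $n$, and the pair has type $(a,b)$.

If $I\cap J\ne\emptyset$, monotonicity gives:
\[
\V(Y\mid O)\ge\lambda\mu|A_I+B_J|\ge n^{-L-7\eta}\ge n^{-L-\eps}.
\]

Now let $I\cap J=\emptyset$. Write $\pY=\lambda\one_{A_I}+u'$ and $\pZ=\mu\one_{B_J}+v'$. We have $M(n^{-a}\one_{\{n\}},\pZ)=n^{-a}$, and Lemma~\ref{lem:M} gives $M(\varphi\one_{\lr0{n-1}},\pZ)\le N\varphi n^{-b}\le3n^{-b}$. Thus $M(u',\pZ)\le4n^{-U}$, and in the same way $M(\pY,v')\le4n^{-U}$. By subadditivity and monotonicity:
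\[
\V(Y\mid O)\le\lambda\mu|A_I+B_J|+M(u',\pZ)+M(\pY,v')\le n^{-L-\rho(1-\rho)}+8n^{-U}\le9n^{-U^*}.
\]
As $\log9<4$, distinguishing the two cases decides disjointness. Recall~\ref{rec:disj} completes the proof.
\end{proof}

We can now compare short dialogues with the known bounds.

\begin{corollary}\label{cor:region}
Fix $a,b\in(0,1)$. On priors of type $(a,b)$, every protocol of cost $n^{o(1)}$ has error at least $\big(\frac12(U^*-L)-o(1)\big)\log n$. Moreover:
\begin{enumerate}
\item We always have $U^*-L\ge\frac12(U-L)$.
\item We have $U^*=U$ if and only if $\min(a,b,1-a,1-b)\le\rho(1-\rho)$. These pairs $(a,b)$ form a set of area $17/24$.
\item On arbitrary priors, every protocol of cost $n^{o(1)}$ has error at least $(\frac18-o(1))\log n$, which is half the leading term in (\ref{eq:baseline}).
\end{enumerate}
\end{corollary}

\begin{proof}
An estimate whose error is less than half the gap in Theorem~\ref{thm:dialogue} distinguishes the two cases. Letting $\eps$ tend to $0$ gives the main claim, and $a=b=\frac12$ gives the third item.

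Let $W=U-L=\min(a,b,1-a,1-b)$, so that $U^*-L=\min(W,\rho(1-\rho))$. The three numbers whose median is $\rho$ lie in $[W,1-W]$. Hence $\rho(1-\rho)\ge W(1-W)\ge W/2$, which proves the first item.

It remains to find the area on which $W>\rho(1-\rho)$. Let $s\le t$ be the numbers $|a-\frac12|$ and $|b-\frac12|$ in increasing order, so that $W=\frac12-t$. In the two quadrants where $a$ and $b$ are on the same side of $\frac12$, we have $\rho=\frac12$. The condition reads $t<\frac14$ and has area $\frac1{16}$ in each. In the other two quadrants, $\rho(1-\rho)=\frac14-s^2$. The condition reads $t<\frac14+s^2$, and its area in each is:
\[
2\int_0^{1/2}\Big(\frac14+s^2-s\Big)\,ds=\frac1{12}.
\]
The total is $\frac18+\frac16=\frac7{24}$.
\end{proof}

For constant error, the same sets give an explicit exponent.

\begin{proposition}\label{prop:ninth}
For each fixed $\Delta$, every protocol with error $\Delta$ on pairs of flat priors has cost $\Omega(n^{1/9})$.
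\end{proposition}

\begin{proof}
Let $q=128$ and $d=\lfloor(\log n)/7\rfloor$. Take a maximal family $S_1,\dots,S_r$ of subsets of size $\lfloor d/2\rfloor$ whose pairwise symmetric differences have more than $d/30$ elements. The binary Shannon entropy of $1/30$ is below $0.22$, so a Hamming ball of radius $d/30$ has at most $2^{0.22d}$ elements. Hence $r\ge2^{0.78d}/(d+1)\ge n^{1/9}$ for large $n$.

Let $i\ne j$. Then $|S_j\setminus S_i|>d/60$. At a position of $S_j\setminus S_i$, the digit of an element of $P(S_i)+P(\overline{S_j})$ is the incoming carry, which is $0$ or $1$. The $d$ lowest digits of a uniform element of $\lr0{2q^d-1}$ are independent, and each lies in $\{0,1\}$ with probability $1/64<1/60$. By the law of large numbers, $|A_I+B_J|=o(q^d)$, uniformly over disjoint $I$ and $J$.

By (\ref{eq:flat}) and (\ref{eq:meet}), the protocol therefore decides disjointness once Alice also sends $|A_I|$. Empty sets $I$ or $J$ are dealt with by two further bits. Recall~\ref{rec:disj} gives the bound.
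\end{proof}

\section{Accurate analysis with three messages}\label{sec:protocol}

\subsection{Testing random outputs}

We start with sets. Let $D=\lr0{2n}$, so that $|D|=N$.

\begin{lemma}\label{lem:test}
Let Alice hold $A\subseteq\lr0n$. Let Bob hold $B\subseteq\lr0n$ and a $\theta$-sample $R$ of $D$. There are three messages, from Alice, Bob and Alice, after which Bob knows $R\cap(A+B)$ with certainty. The expected number of integers sent is $\cO\big((1+\theta|A|)N^{2/3}\big)$, and the first message does not depend on $\theta$.
\end{lemma}

\begin{proof}
If $|A|\le N^{2/3}$, Alice sends $A$. Otherwise, let $p=N^{2/3}/|A|$ and $p'=N^{-1/3}$. The samples below are independent of each other and of $R$.
\begin{enumerate}
\item Alice sends a $p$-sample $A'$ of $A$.
\item Bob draws a $p'$-sample $C$ of $D$. He sends $C'=C\setminus(A'+B)$ and $R'=R\setminus(A'+B)$.
\item Alice sends all pairs $(y,o)\in A\times R'$ such that $o-y\notin C'-A'$.
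\end{enumerate}
The set $C'-A'$ is disjoint from $B$. Hence every pair $(y,o)\in A\times R'$ with $o-y\in B$ is sent, and Bob can determine $R'\cap(A+B)$. The rest of $R$ lies in $A'+B$, so he knows $R\cap(A+B)$.

The sets $A'$ and $C'$ have expected size at most $N^{2/3}$. The expected size of $R'$ is at most $\theta N\le\theta|A|N^{1/3}$. We count the pairs of the third message in two groups.

\emph{Pairs with $o-y\in B$.} An output with $t$ representations in $A+B$ belongs to $R'$ with probability $\theta(1-p)^t$. As $t(1-p)^t\le1/p$, the expected number of these pairs is at most $\theta N/p=\theta|A|N^{1/3}$.

\emph{Pairs with $o-y\notin B$.} Call a pair $(y,o)\in A\times D$ \emph{isolated} if:
\begin{enumerate}
\item[(i)] $o\notin(A'\cup\{y\})+B$, and
\item[(ii)] no pair $(y',o')\in A'\times C'$ other than $(y,o)$ satisfies $o'-y'=o-y$.
\end{enumerate}
This property depends only on the samples $A'$ and $C$. Every pair of the second group is isolated and has $o\in R$.

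An isolated pair $(y,o)$ stays isolated if we insert $y$ into $A'$, insert $o$ into $C$, and recompute $C'$. Indeed, (i) is unchanged. A pair $(y',o')$ that violates (ii) afterwards has $y'\ne y$ and $o'\ne o$. So $y'$ was already in $A'$ and $o'$ was already in $C$. Since $A'+B$ has only grown, $o'$ was already in $C'$, and (ii) was violated before.

After the insertion, $(A',C)$ has its original law conditioned on $y\in A'$ and $o\in C$. Therefore:
\[
pp'\cdot\Pr[(y,o)\text{ is isolated}]\le\Pr[(y,o)\text{ is isolated},\ y\in A',\ o\in C].
\]
The isolated pairs in $A'\times C$ lie in $A'\times C'$ by (i), and so have distinct differences $o-y$ by (ii). These differences lie in $\lr{-n}{2n}$, so there are at most $2N$ such pairs. Summing over $(y,o)$ shows that the expected number of isolated pairs is at most $2N/(pp')=2|A|N^{2/3}$. As $R$ is independent of $(A',C)$, the second group has expected size at most $2\theta|A|N^{2/3}$.
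\end{proof}

\subsection{Estimating the entropy}

\begin{theorem}\label{thm:protocol}
For every $\Delta\in(0,1]$, there is a three-message protocol with error $\Delta$ on arbitrary priors and cost $\cO\big(\Delta^{-5}\,n^{2/3}\log^4(n/\Delta)\big)$.
\end{theorem}

\begin{proof}
Let $\xi=c\Delta$ for a small absolute constant $c>0$, let $\kappa=1+\xi$, and write $\V=\V(Y\mid O)$.

We first round the priors. Let $u$ and $v$ be obtained from $\pY$ and $\pZ$ by deleting the values below $\xi/N$ and rounding the others down to powers of $\kappa$. Then $u\le\pY\le\kappa u+\frac\xi N\one_{\lr0n}$, and similarly for $v$. By Lemma~\ref{lem:M}, both $\|\pY\|_\infty$ and $\|\pZ\|_\infty$ are at most $\V$, and:
\begin{equation}\label{eq:round}
M(u,v)\le\V\le\kappa M(u,\pZ)+\xi\V\le\kappa^2M(u,v)+3\xi\V.
\end{equation}

Let $A_i$ and $B_j$ be the sets on which $u=\kappa^{-i}$ and $v=\kappa^{-j}$. The indices lie in $\lr0h$, for a public $h=\cO(\xi^{-1}\log(N/\xi))$. For $l\in\lr0{2h}$, we define:
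\[
E_l=\{o\mid(u\star v)(o)\ge\kappa^{-l}\}=\bigcup_{i+j\le l}(A_i+B_j).
\]
Then $M(u,v)=\sum_l\omega_l|E_l|$, where $\omega_l=\kappa^{-l}-\kappa^{-l-1}$ for $l<2h$ and $\omega_{2h}=\kappa^{-2h}$.

Alice sends all the sizes $|A_i|$. For each triple $(i,j,l)$, she also sends the first message of Lemma~\ref{lem:test} for $A_i$. Call $(i,j)$ \emph{active} for $l$ if $i+j\le l$ and both $A_i$ and $B_j$ are non-empty. If no pair is active, then $E_l=\emptyset$ and Bob ignores $l$. Otherwise, let $T_l$ be the largest $|A_i|$ over the active pairs, and note that $T_l\le|E_l|$. Bob draws a $\theta_l$-sample $R_l$ of $D$, where:
\[
\theta_l=\min\Big(1,\frac1{\xi^2T_l}\Big).
\]
The analysts complete the protocol of Lemma~\ref{lem:test} for $(A_i,B_j,R_l)$, for all $l$ and all active pairs in parallel. Bob thus learns each $R_l\cap E_l$. There are $\cO(h^3)$ runs, and $\theta_l|A_i|\le\xi^{-2}$ in each. The expected number of bits is therefore $\cO(h^3\xi^{-2}N^{2/3}\log N)$.

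The variable $|R_l\cap E_l|/\theta_l$ has mean $|E_l|$ and variance $|E_l|(1-\theta_l)/\theta_l\le\xi^2|E_l|^2$. Standard deviations are subadditive, so:
\[
\widehat M=\sum_l\omega_l\,\frac{|R_l\cap E_l|}{\theta_l}
\]
has mean $M(u,v)$ and standard deviation at most $\xi M(u,v)$. By Chebyshev's inequality, it is within $3\xi M(u,v)$ of its mean with probability at least $8/9$. In that case, (\ref{eq:round}) shows that $-\log\widehat M$ is within $\cO(\xi)$ of $\HH(Y\mid O)$, and hence within $\Delta$ if $c$ is small enough.

Finally, the analysts stop if the communication would exceed nine times our bound on its expectation. By Markov's inequality, they still succeed with probability at least $7/9$.
\end{proof}

By (\ref{eq:flat}), the same protocol estimates $|A+B|$ within a factor $2^\Delta$ if Alice also sends $|A|$.

\section{Examples}\label{sec:examples}

We illustrate the results on a few cases.

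\begin{example}
In the table below, $[L,U]$ is the interval given by (\ref{eq:known}), in units of $\log n$. By Theorem~\ref{thm:dialogue}, no protocol of cost $n^{o(1)}$ can tell the two ends of $[L,U^*]$ apart, up to an arbitrarily small margin.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{cc|c|cc}
a&b&\rho&[L,U]&[L,U^*]\\\hline
1/4&1/4&1/2&[0,\,1/4]&[0,\,1/4]\\
1/5&2/3&1/3&[0,\,1/5]&[0,\,1/5]\\
1/2&3/4&1/2&[1/4,\,1/2]&[1/4,\,1/2]\\
9/10&9/10&1/2&[4/5,\,9/10]&[4/5,\,9/10]\\
1/3&2/3&1/3&[0,\,1/3]&[0,\,2/9]\\
1/2&1/2&1/2&[0,\,1/2]&[0,\,1/4]
\end{array}
\]
In the first four rows, the known bounds are optimal to leading order. In the first row, take $\eps=1/400$. The analysts then cannot tell an output that leaks at most four bits of $Y$ from one that leaks at least $99\%$ of its entropy.
\end{example}

\begin{example}
The function $(3x-6)y+(x^2-2x+6)z$ is analysed in \cite{source} under uniform priors on intervals. Fix an attacker's input $x\ne2$, so that both coefficients are non-zero, and let each prior be uniform on an arbitrary subset of $\lr0n$ instead. By Lemma~\ref{lem:coeff} and Theorem~\ref{thm:summary}, an estimate within one bit now needs a summary of $n^{1-o(1)}$ bits. By Theorem~\ref{thm:protocol}, three messages need only $\cO(n^{2/3}\log^4n)$ bits.
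\end{example}

\section{Conclusion}\label{sec:conclusion}

The bounds of Ah-Fat and Huth use one number from each prior. We have shown that, for worst-case priors and large $n$, a summary of $n^{1-\eps}$ bits improves their error by at most a constant factor depending on $\eps$. A dialogue of $n^{o(1)}$ bits improves its leading term by at most a factor of two, and for most pairs of entropies not at all. Constant accuracy costs polynomially many bits, and three messages achieve it with polynomially fewer bits than one.

Three quantitative questions remain open. The best worst-case error at cost $n^{o(1)}$ lies between $\frac18\log n$ and $\frac14\log n$, to leading order, and we do not know whether (\ref{eq:known}) can be improved on the remaining $7/24$ of the square. The cost exponent for constant error with unrestricted interaction lies between $1/9$ and $2/3$. Finally, for summaries of $n^{1-\eps}$ bits and small $\eps$, the coefficient of $\log n$ in the best error lies between $\eps^{\cO(1/\eps)}$ and $\eps/2$, by Theorem~\ref{thm:summary} and Proposition~\ref{prop:heavy}.

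\end{document}
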